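\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ge}{\mathcal{L}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title[Modified log-Sobolev inequality with optimal time dependence]{Modified log-Sobolev inequality with optimal time dependence for a neural network with degenerate jumps and bounded intensities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{modified log-Sobolev inequality, Galves--L\"ocherbach model, pure jump Markov processes, sweeping out relations, concentration}

\begin{abstract}
We consider the pure jump Galves--L\"ocherbach network of $N$ neurons, with spiking intensities between two positive constants. We prove the standard modified log-Sobolev inequality for its semigroup, from every initial configuration and for bounded or unbounded potentials. The constant is explicit and at most linear in time. Whenever the neurons interact, it is optimal up to factors that depend only on $N$ and on the ratio of the intensity bounds. For constant intensities, the worst-case growth in $N$ is $2^N$ up to polynomial factors. For networks of bounded degree the constant at a fixed time is $O(\log N)$, and the logarithm cannot be removed in general.
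\end{abstract}

\maketitle

\section{Introduction}

This paper concerns a pure jump version of the neural network of Galves and L\"ocherbach \cite{GL}. A neuron that spikes is reset to zero, and the rate at which it spikes depends on its potential. We ask for the best constant in the modified log-Sobolev inequality
\begin{equation}\label{standard}
P_t\left(f\log\frac{f}{P_tf(x)}\right)(x)\le \alpha(t,x)\,P_t\left(\frac{\Gamma(f,f)}{f}\right)(x),
\end{equation}
where $P_t$ is the semigroup and $\Gamma$ the carr\'e du champ. For Poisson processes such inequalities follow from translation invariance (see \cite{AL}, \cite{Ch}). The resets destroy that invariance.

The closest earlier result is due to Papageorgiou \cite[Theorem 1.1]{P}. For bounded potentials and $x$ in the support of the invariant measure, he bounds the left hand side of \eqref{standard} by
\begin{equation}\label{old}
p(t)\,P_t\left(\frac{\Gamma(f,f)+\sum_j\Gamma(f,f)\circ\Delta_j+\sum_{i,j}\Gamma(f,f)\circ\Delta_i\circ\Delta_j}{f}\right)(x).
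\end{equation}
Here $\Delta_j$ is the effect of a spike of neuron $j$, and $p$ is a cubic polynomial whose coefficients depend on the network in a non-explicit way. The form \eqref{standard} is obtained there only for equal weights and for functions of one neuron that are decreasing and convex, or increasing and concave.

We remove both sums from \eqref{old} and replace $p(t)$ by an explicit multiple of $\min\{t,t_*\}$, where $t_*$ measures the length of the memory of the network. The initial configuration is arbitrary, and the potentials may be unbounded provided that the intensities stay bounded. We also prove lower bounds, in $t$ and in the number of neurons.

\subsection{The model.}
Fix $N\ge2$, a maximal potential $m\in(0,\infty]$ and weights $W_{j\to i}\ge0$ for $i\neq j$. A configuration is a point $x\in\R_+^N$ with all $x^i\le m$. A spike of neuron $j$ sends $x$ to $\Delta_jx$, where
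\begin{equation}\label{delta}
(\Delta_jx)^i=\begin{cases}0&i=j,\\ x^i+W_{j\to i}& i\ne j,\ x^i+W_{j\to i}\le m,\\ x^i& i\ne j,\ x^i+W_{j\to i}>m.\end{cases}
\end{equation}
The pure jump Markov process (PJMP) $(X_t)$ has generator
\begin{equation}\label{gen}
\Ge f(x)=\sum_{j=1}^N\phi(x^j)\nabla_jf(x),\qquad \nabla_jf=f\circ\Delta_j-f .
\end{equation}
We assume that
\begin{equation}\label{phi}
0<\delta\le\phi\le M<\infty,
\end{equation}
and we put $\kappa=M/\delta$ and $\Lambda=NM$.

A statement about the process started at $x$ involves only the countable set $S_x$ of configurations reachable from $x$, and \eqref{phi} is needed only there. We call $f$ \emph{admissible} if it lies between two positive constants on $S_x$. When $m<\infty$, as in \cite{P}, the set $S_x$ is finite. In that case the upper bound in \eqref{phi} is automatic and every positive function is admissible.

For a word $w=j_1\dots j_n$ in the letters $1,\dots,N$, write $|w|=n$ and $\Delta_w=\Delta_{j_n}\circ\dots\circ\Delta_{j_1}$. Call $w$ \emph{complete} if it contains every letter. After a reset, the potential of a neuron is determined by the later spikes. Hence $\Delta_w$ is a constant map when $w$ is complete, and we denote its value by $y_w$. The set
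\[D=\{y_w:\ w\text{ complete}\}\]
is stable under spikes and each of its points can be reached from everywhere. It is the support of the invariant measure. Define
\[
\ell(y)=\inf\{|w|:\ w\text{ complete},\ y_w=y\},\qquad t_*(x)=\frac1\Lambda\sup_{y\in S_x}\ell(y).
\]
Thus $t_*(x)=\infty$ for $x\notin D$.

\subsection{Main results.}
We write $P_tf(x)=\E^xf(X_t)=\sum_y\pi_t(x,y)f(y)$ and
\[
\Ent_t(f)=P_t(f\log f)-P_tf\log P_tf,\qquad \Var_t(f)=P_t(f^2)-(P_tf)^2 .
\]
The carr\'e du champ is $\Gamma(f,g)=\frac12\sum_j\phi(x^j)\nabla_jf\,\nabla_jg$, and $\Gamma(f)=\Gamma(f,f)$. With $\Psi(b,a)=b\log(b/a)-b+a$, set
\[
I(f)(x)=\sum_{j=1}^N\phi(x^j)\Psi\big(f(\Delta_jx),f(x)\big).
\]
This is the energy in Wu's inequality for Poisson point processes \cite{Wu}, which sharpens the inequalities of \cite{BL} and \cite{AL}. Since $\Psi(b,a)$ is at most $(b-a)^2/a$ and at most $(b-a)\log(b/a)$,
\begin{equation}\label{compare}
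I(f)\le 2\min\left\{\frac{\Gamma(f)}{f},\ \Gamma(f,\log f)\right\}.
\end{equation}
Finally, let
\[
\beta=\begin{cases}2^\kappa&1\le\kappa\le2,\\ \kappa^\kappa/(\kappa-1)^{\kappa-1}&\kappa\ge2,\end{cases}
\qquad C=41N^2\beta^N\big(3+\log(N\kappa)\big).
\]
Note that $\beta\le e\kappa$, and that $C$ does not depend on $m$, on the weights or on $x$.

\begin{theorem}\label{main}
Consider the PJMP \eqref{delta}--\eqref{phi}. For every configuration $x$, every $t\ge0$ and every admissible $f$, the sweeping out relation
\begin{equation}\label{sweep}
I(P_tf)(x)\le C\,P_tI(f)(x)
\end{equation}
holds, and
\begin{equation}\label{mlsi}
\frac tC\,I(P_tf)(x)\le\Ent_t(f)(x)\le C\min\{t,t_*(x)\}\,P_tI(f)(x).
\end{equation}
In particular, \eqref{standard} holds with the constant $2C\min\{t,t_*(x)\}$. If $m<\infty$ and $x\in D$, then $t_*(x)\le(1+m/W_{\min})/M$, where $W_{\min}$ is the infimum of the positive weights.
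\end{theorem}

In the setting of \cite{P} the constant is therefore bounded uniformly in time.

At a fixed time, the dependence on $N$ is much better for sparse networks. Let $U_j=\{j\}\cup\{i:W_{j\to i}>0\}$, write $i\sim j$ if $U_i\cap U_j\ne\emptyset$, and put $d=\max_j\#\{i:i\sim j\}$. If each neuron has at most $r$ presynaptic and $r$ postsynaptic neurons, then $d\le(r+1)^2$.

\begin{theorem}\label{sparse}
Consider the PJMP \eqref{delta}--\eqref{phi}. For every $x$, every $t\ge0$ and every admissible $f$,
\[
\Ent_t(f)(x)\le 3\big(3+\log(N\kappa)\big)\,te^{12dMt}\,P_tI(f)(x).
\]
\end{theorem}

From now on $\alpha(t,x)$ is the least constant for which \eqref{standard} holds for all admissible $f$. By \eqref{compare}, lower bounds on $\alpha$ give lower bounds for the inequalities with energy $I$ as well.

\begin{theorem}\label{lower}
\leavevmode
\begin{enumerate}
\item[(a)] There is $c=c(N,\kappa)>0$ such that, for every PJMP \eqref{delta}--\eqref{phi} with at least one weight in $(0,m]$, every $x$ and every $t>0$,
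\[c\min\{t,t_*(x)\}\le\alpha(t,x)\le2C\min\{t,t_*(x)\}.\]
\item[(b)] Let $\kappa\ge1$ and let $\gamma\ge2$ solve $(1-1/\gamma)^\kappa=1/\gamma$. For every $N\ge4$ there are a network with $m<\infty$, strictly positive weights and $1\le\phi\le\kappa$, a configuration $x\in D$ and a time $t>0$ such that
\[\alpha(t,x)\ge c(\kappa)N^{-2}\gamma^N\,t,\]
where $c(\kappa)>0$ depends only on $\kappa$.
\item[(c)] For infinitely many $N$ there are a network with $m<\infty$, $\phi\equiv1$ and $d\le7$, and a configuration $x$, such that $\alpha(4,x)\ge c\log N$. Here $c>0$ is universal.
\end{enumerate}
\end{theorem}

For $\kappa=1$ we have $\beta=\gamma=2$, so the exponential rate in Theorem \ref{main} is exact. For $\kappa>1$ we do not determine the best base. It lies between $\gamma$ and $\beta$, which are of order $\kappa/\log\kappa$ and $\kappa$ for large $\kappa$.

The Herbst argument turns Theorem \ref{main} into a concentration inequality of Bennett type.

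\begin{proposition}\label{conc}
Consider the PJMP \eqref{delta}--\eqref{phi}. Let $F$ be bounded, with $|\nabla_jF|\le1$ for all $j$ and $2\Gamma(F)\le\sigma^2$ for some $\sigma>0$. For $t,r>0$ and $v=C\sigma^2\min\{t,t_*(x)\}$,
\[
\mathbb P^x\big(|F(X_t)-P_tF(x)|\ge r\big)\le2\exp\left(r-(v+r)\log\left(1+\frac rv\right)\right).
\]
\end{proposition}

We mention some further related work. Hodara and Papageorgiou \cite{HP1} proved Poincar\'e type inequalities for $P_t$ when $m<\infty$. These have time integrals of the energy on the right hand side, and constants that grow polynomially in $t$. Proposition \ref{poincare} below gives the usual Poincar\'e inequality, uniformly in $t$. Their paper \cite{HP2} proves Poincar\'e type inequalities, averaged over the invariant measure, for unbounded intensities. We do not treat that case.

On a finite state space, the mere finiteness of the constant at a fixed $t$ follows from general estimates in terms of the smallest atom of the measure. See Diaconis and Saloff-Coste \cite{DSC} and, for non-equilibrium measures, Hilder, van Meurs and Sharma \cite{HMS}. The smallest atom of $\pi_t(x,\cdot)$ is not bounded below uniformly in $t$, $m$ or the weights, so those estimates do not give the theorems above. For reversible chains at equilibrium, a loss logarithmic in the smallest transition rate appears in the work of Salez, Tikhomirov and Youssef \cite{STY} and of Salez and Youssef \cite{SY}. Lemma \ref{key} has a loss of the same kind, but it is pointwise and needs neither reversibility nor stationarity.

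The paper is organized as follows. In section \ref{secproof} we prove the Poincar\'e inequality, reduce \eqref{sweep} to a bound on $\Gamma(\sqrt{P_tf})$, and deduce Theorems \ref{main} and \ref{sparse}. Section \ref{seclower} contains the proofs of Theorem \ref{lower} and Proposition \ref{conc}.

\section{proof of the modified log-Sobolev inequality.}\label{secproof}

Replacing $\phi$ by $\phi/\delta$ and $t$ by $\delta t$, we assume in the rest of the paper that
\[\delta=1,\qquad M=\kappa,\qquad\Lambda=N\kappa.\]
All functions are considered on $S_x$. The generator is bounded on $\ell^\infty(S_x)$, which justifies the differentiations in time below.

\subsection{Technical results.}
The operator $K=\mathrm{Id}+\Ge/\Lambda$ is a Markov kernel, and
\begin{equation}\label{unif}
P_t=e^{-\Lambda t}\sum_{k\ge0}\frac{(\Lambda t)^k}{k!}K^k,\qquad KP_t=P_tK .
\end{equation}
Each intensity is at least $1$ and their sum is at most $\Lambda$. Hence, from any configuration,
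\begin{equation}\label{word}
\mathbb P(\text{the spikes in }[0,s]\text{ form the word }w)\ge e^{-\Lambda s}\frac{s^{|w|}}{|w|!}.
\end{equation}
Applying this on $[t-s,t]$ gives
\begin{equation}\label{atom}
\pi_t(x,y_w)\ge e^{-\Lambda s}\frac{s^{|w|}}{|w|!}\qquad\text{for $w$ complete and } s\le t .
\end{equation}

\begin{lemma}\label{elem}
For $a,b>0$,
\[(\sqrt b-\sqrt a)^2\le\Psi(b,a)\le\Big(2+\log_+\frac ba\Big)(\sqrt b-\sqrt a)^2.\]
In particular $2\Gamma(\sqrt f)\le I(f)$.
\end{lemma}

\begin{proof}
By homogeneity take $a=1$ and $b=v^2$. The difference in the first inequality is $2v\Psi(v,1)\ge0$. Let $e(v)$ be the difference in the second, so that $e(1)=0$. On $(0,1]$ we have $e'(v)=-4\Psi(v,1)\le0$. On $[1,\infty)$ we have $e(v)=3v^2-4v+1-(4v-2)\log v$, so $e'(1)=0$ and $e''(v)=6-4/v-2/v^2\ge0$.
\end{proof}

The next proof is a version of the path method (see \cite{DS}). The paths are drawn from independent Poisson clocks, conditioned so that each of them rings.

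\begin{proposition}\label{poincare}
For every bounded $g$ and every $t\ge0$,
\[\Lambda\Var_t(g)\le20N^2\beta^N\,P_t\Gamma(g).\]
\end{proposition}

\begin{proof}
Put $u=\max\{1/2,1-1/\kappa\}$ and $T=\log(1/u)$, so that $\beta=u^{1-\kappa}/(1-u)$. From $T\le(1-u)/\sqrt u$, $u\ge1/2$ and $1-u\le1/\kappa$ we get
\begin{equation}\label{T}
T\le\frac2\kappa,\qquad \frac{T^2}{u(1-u)}\le\frac4\kappa,\qquad e^{\Lambda T}=u^{-\kappa N}\le\beta^N .
\end{equation}

A) \emph{Short times.} Let $(Y_k)$ be the chain with kernel $K$ started at $y$, and let $\nu$ be an independent Poisson variable of mean $\lambda=\Lambda t$. We have
\[\E\big(g(Y_{k+1})-g(Y_k)\big)^2=\frac2\Lambda K^k\Gamma(g)(y),\qquad \E[\nu1_{\nu>k}]=\lambda\mathbb P(\nu\ge k)\le\frac{\lambda^{k+1}}{k!}.\]
Telescoping $g(Y_\nu)-g(y)$ and using the Cauchy--Schwarz inequality,
\[
\E^y\big(g(X_t)-g(y)\big)^2\le\frac2\Lambda\sum_{k\ge0}\frac{\lambda^{k+1}}{k!}K^k\Gamma(g)(y)=2te^{\Lambda t}P_t\Gamma(g)(y).
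\]
Therefore
\begin{equation}\label{short}
\E^y\big(g(X_t)-g(y)\big)^2\le\frac{4\beta^N}{\kappa}P_t\Gamma(g)(y)\qquad(t\le T),
\end{equation}
which proves the proposition for $t\le T$.

B) \emph{A centering that does not depend on $y$.} Take $N$ independent Poisson clocks of rate one, and let $\omega_s$ be the word formed by their rings in $[0,s]$. Its law is $q_s(w)=e^{-Ns}s^{|w|}/|w|!$, and $\omega_T$ is complete with probability $(1-u)^N$. The number
\[\bar g=\E\big[g(\Delta_{\omega_T}y)\mid\omega_T\text{ complete}\big]\]
is the same for all $y$. Given $\omega_s=w$, the probability that $\omega_T$ is complete is $h_s(w)=(1-e^{s-T})^{k(w)}$, where $k(w)$ counts the letters missing from $w$. Summing the increments of $g$ over the rings, the Mecke formula gives
\begin{equation}\label{flow}
\bar g-g(y)=(1-u)^{-N}\int_0^T\sum_{w,j}q_s(w)\,h_s(wj)\,\nabla_jg(\Delta_wy)\,ds .
\end{equation}
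By \eqref{word} and $\phi\ge1$,
\begin{equation}\label{energy}
\sum_{w,j}q_T(w)\big(\nabla_jg(\Delta_wy)\big)^2\le2u^{(1-\kappa)N}P_T\Gamma(g)(y).
\end{equation}
Next, $q_s(w)^2/q_T(w)=e^{N(T-2s)}(s^2/T)^{|w|}/|w|!$. If we group the words according to the number of occurrences of each letter, the following sum factorizes:
\[
\sum_{w,j}\frac{q_s(w)^2h_s(wj)^2}{q_T(w)}=Ne^{T-2s+s^2/T}a_s^{N-1},
\]
where $a_s=e^{T-2s}\big(e^{s^2/T}-1+(1-e^{s-T})^2\big)$. Since $s^2/T\le s$, $1/u\le2$ and $e^{-s}\ge u$,
\[a_s\le u+\Big(\frac1u-2\Big)e^{-s}\le1-u .\]
The sum is thus at most $N(1-u)^{N-1}/u$. Applying the Cauchy--Schwarz inequality in \eqref{flow}, and then \eqref{energy} and \eqref{T},
\begin{equation}\label{centre}
\big(\bar g-g(y)\big)^2\le\frac{2NT^2}{u(1-u)}\beta^NP_T\Gamma(g)(y)\le\frac{8N\beta^N}\kappa P_T\Gamma(g)(y).
\end{equation}

C) \emph{Long times.} By \eqref{short} and \eqref{centre}, for all $y$,
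\[P_T\big((g-\bar g)^2\big)(y)\le\frac{(8+16N)\beta^N}{\kappa}P_T\Gamma(g)(y)\le\frac{20N\beta^N}{\kappa}P_T\Gamma(g)(y).\]
For $t\ge T$, apply $P_{t-T}$ to both sides and use $\Var_t(g)\le P_t((g-\bar g)^2)$.
\end{proof}

\subsection{sweeping out relations.}
By Lemma \ref{elem}, $I(g)$ is comparable to $\Gamma(\sqrt g)$ unless some ratio $g(\Delta_jx)/g(x)$ is large. Such a ratio forces the averaged ratio $Kg/g$ to be large too, an observation also used in Salez's logarithmic gradient estimate for heat kernels \cite{Sa}. We combine it with the fact that $K$ commutes with $P_t$, although the individual jumps do not.

\begin{lemma}\label{key}
For admissible $f$ and $t\ge0$,
\[I(P_tf)\le2(3+\log\Lambda)\,\Gamma\big(\sqrt{P_tf}\big)+P_tI(f).\]
\end{lemma}

\begin{proof}
Let $g=P_tf$, fix $x$, and put $a=g(x)$, $b_j=g(\Delta_jx)$ and $b=Kg(x)$. Then $\sum_j\phi(x^j)b_j\le\Lambda b$. In particular $b_j\le\Lambda b$, and so
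\[\log_+\frac{b_j}a\le1+\log\Lambda+\log_+\frac b{ea}.\]
If $b_j>a$, then $(\sqrt{b_j}-\sqrt a)^2\le b_j$, and Lemma \ref{elem} gives
\[\Psi(b_j,a)\le(3+\log\Lambda)\big(\sqrt{b_j}-\sqrt a\big)^2+b_j\log_+\frac b{ea}.\]
If $b_j\le a$, the same bound is immediate from Lemma \ref{elem}. Multiply by $\phi(x^j)$, sum over $j$ and use $b\log_+(b/(ea))\le\Psi(b,a)$. This yields
\[I(g)\le2(3+\log\Lambda)\Gamma(\sqrt g)+\Lambda\Psi(Kg,g).\]
The function $\Psi$ is jointly convex and vanishes on the diagonal. By \eqref{unif} and two applications of Jensen's inequality,
\[\Lambda\Psi(Kg,g)=\Lambda\Psi(P_tKf,P_tf)\le\Lambda P_t\big(\Psi(Kf,f)\big)\le P_tI(f).\qedhere\]
\end{proof}

It remains to bound $\Gamma(\sqrt{P_tf})$. We give one bound for general networks and one for sparse networks. For the first, fix $x$ and put $a=P_tf(x)$. Since $P_t\sqrt f(x)\le\sqrt a$,
\begin{equation}\label{hell}
P_t\big((\sqrt f-\sqrt a)^2\big)(x)=2a-2\sqrt a\,P_t\sqrt f(x)\le2\Var_t(\sqrt f)(x).
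\end{equation}

\begin{lemma}\label{root}
For admissible $f$ and $t\ge0$,
\[\Gamma\big(\sqrt{P_tf}\big)\le2P_t\Gamma(\sqrt f)+2\Lambda\Var_t(\sqrt f).\]
\end{lemma}

\begin{proof}
With $x$ and $a$ as above, let $F=(\sqrt f-\sqrt a)^2$. The map $r\mapsto(\sqrt r-\sqrt a)^2$ is convex, so
\[2\Gamma\big(\sqrt{P_tf}\big)(x)=\Lambda K\big((\sqrt{P_tf}-\sqrt a)^2\big)(x)\le\Lambda KP_tF(x)=\Lambda P_tKF(x).\]
From $F(z)\le2(\sqrt{f(z)}-\sqrt{f(y)})^2+2F(y)$ we get $\Lambda KF\le4\Gamma(\sqrt f)+2\Lambda F$. Now use \eqref{hell}.
\end{proof}

For sparse networks we use the energy
\[J(f)(x)=\sum_j\phi(x^j)\Theta\big(f(\Delta_jx),f(x)\big),\qquad\Theta(b,a)=\frac{(b-a)^2}{a+b},\]
which satisfies
\begin{equation}\label{J}
2\Gamma(\sqrt f)\le J(f)\le4\Gamma(\sqrt f)\le2I(f).
\end{equation}
The next lemma is a nonlinear analogue of the curvature bound of Lin and Yau for graphs \cite{LY}. Only the pairs $i\sim j$ contribute to the constant.

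\begin{lemma}\label{local}
For admissible $f$ and $t\ge0$, we have $J(P_tf)\le e^{12dMt}P_tJ(f)$.
\end{lemma}

\begin{proof}
Let $g=P_{t-s}f$ and fix a configuration $y$. Write
\begin{gather*}
g_0=g(y),\quad g_i=g(\Delta_iy),\quad g_{ij}=g(\Delta_j\Delta_iy),\quad c_j=\phi(y^j),\quad c^i_j=\phi((\Delta_iy)^j),\\
z_i=\frac{g_i-g_0}{g_i+g_0},\quad \Theta_i=\Theta(g_i,g_0)=z_i^2(g_i+g_0).
\end{gather*}
The partial derivatives of $\Theta$ at $(g_i,g_0)$ are $A_i=2z_i-z_i^2$ and $B_i=-2z_i-z_i^2$. As $\Theta$ is convex and homogeneous of degree one,
\begin{equation}\label{support}
\Theta(b,a)\ge A_ib+B_ia\quad(a,b>0),\qquad\Theta_i=A_ig_i+B_ig_0 .
\end{equation}
Since $\partial_sg=-\Ge g$, we have $(\Ge+\partial_s)J(g)(y)=\sum_{i,j}R_{ij}$, where
\[R_{ij}=c_ic^i_j\big[\Theta(g_{ij},g_i)-A_i(g_{ij}-g_i)\big]-c_ic_j\big[\Theta_i+B_i(g_j-g_0)\big].\]

If $i\not\sim j$, then $c^i_j=c_j$ and $g_{ij}=g_{ji}$. By \eqref{support},
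\[R_{ij}=c_ic_j\big[\Theta(g_{ij},g_i)-A_ig_{ij}-B_ig_j\big]\ge c_ic_j\big[\Theta(g_{ij},g_i)-\Theta(g_{ij},g_j)\big],\]
so $R_{ij}+R_{ji}\ge0$.

Now let $i\sim j$. By \eqref{support}, the first bracket in $R_{ij}$ is at least $(A_i+B_i)g_i=-2z_i^2g_i\ge-2\Theta_i$. For the second bracket, $|B_i|\le3|z_i|$ and
\[|z_i||g_j-g_0|=|z_iz_j|(g_j+g_0)\le2|z_iz_j|g_0+|z_j||g_j-g_0|\le\Theta_i+2\Theta_j .\]
That bracket is therefore at most $4\Theta_i+6\Theta_j$, and $R_{ij}\ge-6M(c_i\Theta_i+c_j\Theta_j)$.

Summing over all pairs gives $(\Ge+\partial_s)J(g)\ge-12dMJ(g)$. Hence $e^{12dMs}P_sJ(P_{t-s}f)$ is nondecreasing in $s\in[0,t]$.
\end{proof}

\subsection{proof of Theorem \ref{main}.}
Lemma \ref{root}, Proposition \ref{poincare} and Lemma \ref{elem} give
\[2\Gamma\big(\sqrt{P_tf}\big)\le(2+40N^2\beta^N)\,P_tI(f).\]
Inserting this in Lemma \ref{key} proves \eqref{sweep}, because $N^2\beta^N\ge16$ and so
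\[1+(3+\log\Lambda)(2+40N^2\beta^N)\le C.\]

We now use the semigroup interpolation, as in \cite{AL} and \cite{P}. Since $I(g)=\Ge(g\log g)-(1+\log g)\Ge g$, differentiating $s\mapsto P_s(P_{t-s}f\log P_{t-s}f)$ gives
\begin{equation}\label{interp}
\Ent_t(f)=\int_0^tP_sI(P_{t-s}f)\,ds .
\end{equation}
By \eqref{sweep}, the integrand lies between $C^{-1}I(P_tf)$ and $CP_tI(f)$. This proves the lower bound in \eqref{mlsi}, and the upper bound with constant $Ct$.

Suppose next that $t\ge t_*=t_*(x)$. Then $x\in D$, and $L=\Lambda t_*$ is a finite integer with $L\ge2$. Each $y\in D$ equals $y_w$ for a complete word of some length $k\le L$. By \eqref{atom} with $s=t_*$,
\[\pi_t(x,y)\ge e^{-L}(t_*/L)^k\ge(e\Lambda)^{-L}.\]
So $f\le(e\Lambda)^La$ on $D$, where $a=P_tf(x)$. We pass from variance to entropy in the manner of \cite{DSC}. By Lemma \ref{elem}, \eqref{hell} and Proposition \ref{poincare},
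\begin{align*}
\Ent_t(f)(x)=P_t\big(\Psi(f,a)\big)(x)&\le2L(2+\log\Lambda)\Var_t(\sqrt f)(x)\\
&\le20N^2\beta^N(2+\log\Lambda)\,t_*\,P_tI(f)(x).
\end{align*}
This completes the proof of \eqref{mlsi}, and \eqref{standard} follows from \eqref{compare}.

Finally, let $m<\infty$ and let $w$ be complete. For each neuron $i$, mark the last occurrence of $i$ in $w$, and also every later letter that strictly increases the potential of $i$. This makes at most $1+m/W_{\min}$ marks per neuron. Deleting the unmarked letters leaves a complete word, and does not change the successive values taken by any neuron after its last reset. Hence $\ell(y_w)\le N(1+m/W_{\min})$, which is the stated bound on $t_*$.
\qed

\subsection{proof of Theorem \ref{sparse}.}
By \eqref{J} and Lemma \ref{local}, $2\Gamma(\sqrt{P_sf})\le2e^{12dMs}P_sI(f)$. Lemma \ref{key} then gives, for $s\le t$,
\[I(P_sf)\le3(3+\log\Lambda)e^{12dMt}P_sI(f).\]
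The theorem follows from \eqref{interp}.
\qed

\section{optimality and concentration.}\label{seclower}

We test \eqref{standard} in two ways. Let $B$ be a set of configurations and $p=\pi_t(x,B)$. Lemma \ref{elem} implies $\Ent_t(f)\ge\Var_t(\sqrt f)$. Taking $f=1+3\cdot1_B$, we obtain
\begin{equation}\label{test1}
p(1-p)\le9\,\alpha(t,x)\,P_t\Gamma(1_B)(x).
\end{equation}
For admissible $f$, let $Q(y)=f(y)\pi_t(x,y)/P_tf(x)$. The relative entropy of $Q$ with respect to $\pi_t(x,\cdot)$ is $\Ent_t(f)(x)/P_tf(x)$. It can only decrease when both measures are restricted to the partition $\{B,B^c\}$, so
\begin{equation}\label{test2}
Q(B)\log\frac1p-\log2\le\alpha(t,x)\,Q\left(\frac{\Gamma(f)}{f^2}\right).
\end{equation}

\subsection{proof of Theorem \ref{lower}(a).}
The upper bound is Theorem \ref{main}. In this proof, constants depend only on $N$ and $\kappa$. Put $\tau=\min\{t,t_*(x)\}$.

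A configuration fixed by every $\Delta_j$ must be $0$, and $0$ is not fixed because some weight lies in $(0,m]$. So each $y$ has a successor $y'=\Delta_jy\ne y$. If $t\le1$, take $y=x$. Then $\pi_t(x,y)\ge e^{-\Lambda}$ and $\pi_t(x,y')\ge te^{-\Lambda}$ by \eqref{word}. If $t\ge1$, take $y=y_{12\dots N}$. Then both probabilities are at least $e^{-\Lambda}/(N+1)!$ by \eqref{atom}. Since $\Gamma(1_B)\le\Lambda/2$, inequality \eqref{test1} with $B=\{y\}$ gives $\alpha(t,x)\ge c\min\{t,1\}$.

It is therefore enough to treat $\tau$ larger than a constant. Let $n=\lfloor\tau\rfloor\ge N$ and $G=\min\{\ell,n\}$. Appending a letter to a word shows that $\ell\circ\Delta_j\le\ell+1$, and so $G\circ\Delta_j\le G+1$. We claim that
\begin{equation}\label{deep}
\mathbb P^x\big(G(X_t)=n\big)\ge e^{-2\Lambda n}.
\end{equation}
If $x\notin D$, then $G(x)=n$ and $t=\tau\le2n$, and it suffices that no spike occurs. If $x\in D$, then $\sup_D\ell=\Lambda t_*(x)\ge n$. Follow a sequence of spikes from $y_{12\dots N}$, where $\ell=N$, to a point where $\ell\ge n$. It visits some $y$ with $\ell(y)=n$. By \eqref{atom} with $s=n$ we have $\pi_t(x,y)\ge e^{-\Lambda n}$, which proves \eqref{deep}.

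Let $B=\{G\ge n/2\}$. If $X_t\in B$, then during the last $n/(8\Lambda)$ units of time either some neuron was silent, or there were at least $n/2$ spikes. The number of these spikes is dominated by a Poisson variable of mean $n/8$. Hence
\[p\le Ne^{-n/(8\Lambda)}+e^{(e-1)n/8-n/2}\le(N+1)e^{-n/(8\Lambda)}.\]
Take $f=e^{\theta G}$ with $\theta=4\Lambda+2$. By \eqref{deep}, $Q(B^c)\le e^{-\theta n/2+2\Lambda n}=e^{-n}\le1/2$. Also $\Gamma(f)/f^2\le\Lambda e^{2\theta}/2$. So \eqref{test2} gives
\[\Lambda e^{2\theta}\alpha(t,x)\ge\frac n{8\Lambda}-\log(N+1)-2\log2,\]
and the right hand side is at least $c\tau$ for large $\tau$.
\qed

\subsection{proof of Theorem \ref{lower}(b).}
We build a network in which $N-2$ neurons all record whether the first spike came from neuron $1$. Let $R>2N$ be an integer, and set
\[W_{1\to i}=3,\qquad W_{j\to i}=2\quad(1<j<N),\qquad W_{N\to i}=2+\frac{2i}R\in(2,3).\]
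Let $m=2(N-1+R)+3$. The word $1\,2\dots(N-1)$ followed by $R$ copies of $N$ leaves neuron $i<N$ at the potential $2(N-1-i)+2R+2i=m-3$. Hence
\[x=(m-3,\dots,m-3,0)\in D.\]
Put $\phi(m-3)=\kappa$ and $\phi=1$ elsewhere. Choose $t$ with $e^{-\kappa t}=1-e^{-t}=1/\gamma$, so that $t\le\log2$. Call the neurons $2,\dots,N-1$ \emph{witnesses}, and let $B$ be the set where some witness has potential $m$.

If the first spike comes from neuron $1$, all witnesses move to $m$. If it comes from $j\ne1$, the witnesses other than $j$ move into $[m-1,m)$. In both cases they then stay fixed until they spike, since all weights are at least $2$. A neuron at $0$ needs at least $m/3-1$ incoming spikes to reach $m-3$. So after any nonempty word of length less than $m/3-1$:
\begin{itemize}
\item all intensities equal $1$;
\item the configuration is in $B$ if and only if the word begins with $1$ and misses some witness.
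\end{itemize}
The number of spikes in $[0,t]$ is dominated by a Poisson variable whose mean does not depend on $R$. Longer words therefore contribute $o(1)$, as $R\to\infty$, to the quantities below.

The first spike occurs before time $t$ with probability at least $1-\gamma^{1-N}$. Independently of its time, it comes from neuron $1$ with probability $\kappa/((N-1)\kappa+1)\in[1/N,1/3]$. After that, each witness spikes before time $t$ with probability at most $1/\gamma$, independently of the others. Thus
\[\frac1N(1-\gamma^{1-N})(1-\gamma^{2-N})-o(1)\le p\le\frac13+o(1),\]
and $p(1-p)\ge1/(4N)$ for large $R$.

After a short word, one more spike changes $1_B$ in only two situations. Either no spike has occurred yet, or the first spike came from neuron $1$ and exactly one witness is still silent. Hence
\[2P_t\Gamma(1_B)(x)\le\kappa\gamma^{1-N}+(N-2)\gamma^{3-N}+o(1).\]
For large $R$, \eqref{test1} gives $\alpha(t,x)\ge c(\kappa)N^{-2}\gamma^N$. Since $t\le1$, this proves the claim.
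\qed

\subsection{proof of Theorem \ref{lower}(c).}
Let $n=2^k-1$ with $k\ge2$. Form a rooted tree $\mathcal T$ from a path of $n$ vertices starting at the root, by attaching below its last vertex a complete binary tree of $n$ vertices. The neurons are the $2n$ vertices of $\mathcal T$, together with a \emph{recorder} $r_v$ for each vertex $v$ other than the root. Thus $N=4n-1$. The recorder $r_v$ receives weight $6$ from the parent of $v$ and weight $4$ from $v$. All other weights are zero, so $d\le7$. Take $m=7$, $\phi\equiv1$, $x=(1,\dots,1)$ and $t=4$.

The recorder $r_v$ moves from $1$ to $7$ if the parent of $v$ spikes before $v$, and to $5$ if $v$ spikes first. It then stays fixed until it spikes itself. Once it has spiked, its potential is always even. Call $y\in S_x$ \emph{good} if every recorder is at $1$ or $7$, and \emph{bad} otherwise. A bad configuration never becomes good. A good configuration is determined by the set $A$ of vertices that have spiked, and $A$ contains the ancestors of its elements.

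Let $\partial A$ be the set of vertices outside $A$ whose strict ancestors all lie in $A$. In a good configuration, a spike of $v\in A$ changes nothing, a spike of $v\in\partial A$ adds $v$ to $A$, and any other spike leads to a bad configuration. Let $h_v$ be the number of vertices in the subtree rooted at $v$. Define
\[f=\prod_{v\in A}h_v\ \text{ on good configurations},\qquad f=0\ \text{ on bad ones}.\]
The set $S_x$ is finite and $\Gamma(f)=0$ on bad configurations. So \eqref{test2} holds for $f$, as one sees by applying it to $f+\varepsilon$ and letting $\varepsilon\to0$.

Since $\sum_{v\in\partial A}h_v=|\mathcal T\setminus A|$, we have $\Ge f=-(2n-1)f$. By the Doob transform, $Q$ is then the law at time $4$ of the chain that starts from $A=\emptyset$ and adds each $v\in\partial A$ at rate $h_v$. The time at which $v$ is added is a sum of independent exponential variables with rates $h_{v'}\ge h_v$, where $v'$ runs over $v$ and its ancestors. The $n$ vertices of the path have $h_{v'}>n$, and in the binary tree $h$ at least doubles at each step towards the root. Hence $\sum_{v'}h_v/h_{v'}\le h_v+2$. The exponential Markov inequality with parameter $h_v/2$, together with $(1-z)^{-1}\le e^{2z}$ for $0\le z\le1/2$, gives
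\[Q(v\notin A)\le e^{-2h_v}\prod_{v'}\Big(1-\frac{h_v}{2h_{v'}}\Big)^{-1}\le e^{2-h_v}.\]
As $h^2e^{2-h}\le4$ for $h\ge0$, it follows that
\[Q\left(\frac{\Gamma(f)}{f^2}\right)\le\frac12\Big(N+\sum_{v\in\mathcal T}h_v^2\,Q(v\notin A)\Big)\le6n .\]

Let $B$ be the set of good configurations for which $A$ contains the whole path. The last vertex of the path has $h_v=n+1$, so $Q(B)\ge1-e^{1-n}\ge1/2$. For the original process, $X_4\in B$ requires the first spikes of the $n$ path vertices to occur in order, so $p\le1/n!$. By \eqref{test2},
\[\alpha(4,x)\ge\frac{\log n!-2\log2}{12n}\ge c\log N .\]
\qed

This logarithm is specific to the entropy. Applying Lemma \ref{local} to $1+\varepsilon g$ and letting $\varepsilon\to0$ gives $\Gamma(P_tg)\le e^{12dMt}P_t\Gamma(g)$ for bounded $g$. Hence $\Var_t(g)\le2te^{12dMt}P_t\Gamma(g)$, with no dependence on $N$.

\subsection{proof of Proposition \ref{conc}.}
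We follow the Herbst argument in the form used for Poisson measures (see \cite{BL}, \cite{Wu}). The function $\Psi(e^s,1)/s^2=\int_0^1ze^{sz}dz$ is increasing in $s$. So for $\theta>0$,
\[I(e^{\theta F})\le\sigma^2\Psi(e^\theta,1)e^{\theta F}.\]
Put $H(\theta)=\theta^{-1}\log P_t(e^{\theta F})(x)$, so that $H(0+)=P_tF(x)$. By \eqref{mlsi},
\[H'(\theta)=\frac{\Ent_t(e^{\theta F})(x)}{\theta^2P_t(e^{\theta F})(x)}\le v\,\frac{\Psi(e^\theta,1)}{\theta^2}=v\,\frac{d}{d\theta}\frac{e^\theta-1-\theta}{\theta}.\]
Integrating, $\log\E^xe^{\theta(F(X_t)-P_tF(x))}\le v(e^\theta-1-\theta)$. Markov's inequality with $\theta=\log(1+r/v)$ bounds the upper tail, and the same argument for $-F$ bounds the lower tail.
\qed

\end{document}
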